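# Cleaner Contexts Can Be Harder: Optimal Bayesian Regret for Bandits with an Unknown Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits (CBs) whose $d$-dimensional contexts pass through a Gaussian channel with unknown bias. The de-noising error bound of Jose and Moothedath for this model is $\tilde O(\sqrt{ST})$, where $T$ is the horizon and $S$ is the signal-to-noise ratio of the channel. It therefore diverges as the channel becomes cleaner. We prove that a divergence is unavoidable and determine its rate. For bounded features and fixed $d\ge2$, the optimal Bayesian regret is $\tilde\Theta(\sqrt T+\min\{T,S^{d/(d+2)}\})$. Thompson sampling (TS) from the joint posterior of the reward and channel parameters attains this rate, whereas de-noising without the rewards incurs $\Omega(\min\{T,S\})$ regret. Our matching bounds cover every number of actions, every Hölder exponent of the features in $[0,1]$, and every delay in revealing the true contexts. For growing $d$, we show that the regret stops being linear at horizon $\sqrt d\,S^{d/(d+2)}$, up to the square root of a logarithm. The existing bound requires a horizon of order $dS$.

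## I. Introduction

A contextual bandit agent often reads its side information from an instrument that has not been calibrated. The readings then carry a persistent bias as well as random noise. The natural benchmark is an oracle that sees the same readings but knows the bias. A more precise instrument helps this oracle at once, while the agent benefits only after locating the bias to a comparable precision. This paper measures the regret accumulated in the meantime.

*Related Works:* Kirschner and Krause (2019) obtain $\tilde O(\sqrt T)$ regret when the agent is told the distribution of the hidden context. Revealing the context afterwards improves the noise constant in their bound. Kim et al. (2023) compete with a Bayesian oracle under noisy features, and Guo et al. (2024) correct for measurement error using its variance. For missing features, Dasarathy et al. (2026) prove a lower bound in which a hidden sign can be discovered from either side observations or rewards. Moradipari et al. (2022) study selection among finitely many given feature maps.

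The closest work is Jose and Moothedath (2024), who introduce the model studied here. Their algorithm estimates the channel from the noisy contexts alone and runs TS on the de-noised features. They control the de-noising error by a conditional mutual information. For bounded $m$-dimensional features and prior variance $\lambda$, the proof of their Lemma III.2 gives $\tilde O(\sqrt{\lambda mdST})$. With delayed true contexts, their bound has no polynomial dependence on $S$. We know of no earlier lower bound that grows with $S$.

| Reference | True contexts | Policy | Bound |
|---|---|---|---|
| Jose and Moothedath (2024) | unobserved | de-noising, then TS | de-noising error $\tilde O(\sqrt{ST})$ |
| Jose and Moothedath (2024) | delay $1$ | de-noising, then TS | $\tilde O(\sqrt T)$ |
| **This work** | unobserved | reward-blind de-noising | $\Omega(\min\{T,S\})$ |
| **This work** | unobserved | best policy; joint TS | $\tilde\Theta(\sqrt T+\min\{T,S^{d/(d+2)}\})$ |
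| **This work** | delay $\ell$ | best policy; joint TS | $\tilde\Theta(\sqrt T+\min\{T,\ell,S^{d/(d+2)}\})$ |

*Table I: Bayesian regret for bounded features, with $d\ge2$ and the reward prior fixed.*

*Motivation and Problem Setting:* The factor $\sqrt S$ could come from the analysis, from the algorithm, or from the problem. We show that it cannot be lowered for reward-blind de-noising. A different algorithm replaces it by $S^{d/(2d+4)}$, and no algorithm achieves a smaller power. For example, take $S=T$ and $d\ge3$. Reward-blind de-noising has linear regret, the best policy has regret $\tilde\Theta(T^{d/(d+2)})$, and a single revealed true context reduces this to $\tilde\Theta(\sqrt T)$.

*Challenges and Novelty:* After $n$ rounds, the noisy contexts confine the bias to about $(S/n)^{d/2}$ cells of the size of the channel noise. We construct features for which a reward can test only one cell. Equating the number of cells with $n$ gives the exponent $d/(d+2)$. For the upper bound, we apply the information ratio argument of Russo and Van Roy (2016) cell by cell. This keeps the approximation error from being multiplied by the number of cells. In high dimension, we show that the bias need not be learned accurately. It is enough that the remaining error be indistinguishable from channel noise.

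## II. Problem Setting

We use the isotropic Gaussian model of Jose and Moothedath (2024), with a general delay $\ell\in\{1,2,\dots,\infty\}$. The environment independently draws $\theta^*\sim\mathcal N(0,\lambda I_m)$ and $\gamma^*\sim\mathcal N(0,\sigma_\gamma^2I_d)$. We write $\omega^*=(\theta^*,\gamma^*)$. The agent knows the finite action set $\mathcal A$, the measurable feature map $\phi:\mathcal A\times\mathbb R^d\to\mathbb R^m$, and every parameter other than $\omega^*$.

> **Setting 1: Noisy CB with delay $\ell$.** For $t=1,\dots,T$:
> 1. The environment draws $c_t\sim\mathcal N(\mu_c,\sigma_c^2I_d)$.
> 2. The agent sees $\hat c_t=c_t+\gamma^*+\sigma_nW_t$, where $W_t\sim\mathcal N(0,I_d)$.
> 3. It plays $a_t$ and receives $r_t=\phi(a_t,c_t)^\top\theta^*+\xi_t$, where $\xi_t\sim\mathcal N(0,\sigma^2)$.
> 4. If $t\ge\ell$, it is shown $c_{t-\ell+1}$.

All draws are independent. The cases $\ell=\infty$ and $\ell=1$ are the unobserved and delayed settings of that paper. The history $\mathcal H_t$ contains everything the agent has seen or sampled by the end of round $t$.

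**Assumption II.1.** We have $0<\sigma_n\le\sigma_c\le\sigma_\gamma$. In particular, $S:=\sigma_c^2/\sigma_n^2\ge1$.

**Assumption II.2.** The features satisfy $\|\phi(a,c)\|_2\le1$. For a smoothness parameter $s\in(0,1]$, they also satisfy
$$\|\phi(a,c)-\phi(a,c')\|_2\le(\|c-c'\|_2/\sigma_c)^s.$$
The value $s=0$ means that only boundedness is required, as in Jose and Moothedath (2024).

### A. Bayesian Cumulative Regret

For $\omega=(\theta,\gamma)$, define the oracle rule
$$\rho_\omega(\hat c)=\arg\max_{a\in\mathcal A}\ \mathbb E[\phi(a,c)\mid\hat c,\gamma]^\top\theta,$$
with ties broken in a fixed order. The regret of a policy $\pi$ is
$$\mathcal R^T(\pi)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mathbb E\big[(\phi(\rho_{\omega^*}(\hat c_t),c_t)-\phi(a_t,c_t))^\top\theta^*\big].$$
Each $\Delta_t$ is nonnegative, because $c_t$ and $a_t$ are independent given $(\omega^*,\hat c_t)$.

Let $\mathcal R^T_*=\sup_\phi\inf_\pi\mathcal R^T(\pi)$, where the supremum is over feature maps satisfying Assumption II.2 with at most $K\ge2$ actions. The value $K=\infty$ allows any finite action set. We will show that $\mathcal R^T_*$ is governed by
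$$\Phi=\sqrt T+\max_{1\le n\le\min\{T,\ell\}}\sqrt{nN(n)},\qquad N(n)=\min\Big\{K,\ \Big(\frac Sn\Big)^{d/2},\ n^{\frac{d(1-s)}{d+2s}}\Big\}.\tag{1}$$

Put $L=\log(3TS)$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$. The constant $C$ may change between occurrences and depends only on $d,m,\lambda,\sigma$. In Section V and Appendix D it does not depend on $d$.

## III. Lower Bounds for CB with Unobserved True Contexts

The arguments of this section use only the first $\min\{T,\ell\}$ actions, which are chosen before any true context arrives.

### A. A Family of Hard Feature Maps

Let $\mathcal Z$ be finite, let $b_z:\mathbb R^d\to[0,1]$ for $z\in\mathcal Z$, and let $\alpha\in(0,1]$. An action is a pair $(z,u)\in\mathcal Z\times\{\pm1\}$, with
$$\phi((z,u),c)=\alpha\,u\,b_z(c)\,e_1.\tag{2}$$
Only one coordinate of $\theta^*$ matters. The difficulty is to choose $z$ so that the true context falls where $b_z$ is positive. The first lemma adapts the change-of-measure method of Auer et al. (2002).

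**Lemma III.1.** Let $n\le\min\{T,\ell\}$ and $q\le1/50$. Suppose that for all $t\le n$ and $z\in\mathcal Z$,
$$\mathbb E\Big[\max_{z'}\mathbb E[b_{z'}(c_t)\mid\hat c_t,\gamma^*]\Big]\ge\frac12,\qquad \mathbb P(b_z(c_t)>0\mid\hat c_1,\dots,\hat c_t)\le q.\tag{3}$$
Then $\mathcal R^T(\pi)\ge\alpha\sqrt\lambda\,n/6$ in each of the following cases:

(a) $\pi$ is arbitrary and $n\alpha^2\lambda q\le\sigma^2/625$;

(b) $\pi$ chooses $z_t$ using only noisy contexts and independent randomness.

Periodic bumps meet these conditions with few actions.

**Lemma III.2.** Let $M,n$ be positive integers with $16dM^2n\le S$. There are $(2M)^d$ functions $b_z$ satisfying (3) with $q=(5/M)^d$. The feature map (2) satisfies Assumption II.2 whenever $\alpha\le(M\sqrt n)^{-s}$.

### B. Bayesian Regret Lower Bounds

Tuning $M$ and $\alpha$ in the two lemmas gives a bound for all policies.

**Theorem III.1.** For all $T,S,K,\ell$ and $s$, we have $\mathcal R^T_*\ge\Phi/C$.

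We say that a policy uses *reward-blind de-noising* if it plays
$$a_t\in\arg\max_a\ \mathbb E_{c\sim\nu_t}[\phi(a,c)]^\top\theta_t,$$
with ties broken uniformly. Here $\nu_t$ is any distribution computed from $\hat c_1,\dots,\hat c_t$. The vector $\theta_t$ may depend on all observed data and even on $\theta^*$, provided its first coordinate is almost surely nonzero. This covers Algorithm 1 of Jose and Moothedath (2024) with any continuous sampling distribution.

**Theorem III.2.** Let $\ell=\infty$. There is a feature map satisfying Assumption II.2, with at most $1000$ actions, on which every such policy has regret at least $\min\{T,S\}^{1-s/2}/C$.

The theorem applies even when $\theta_t=\theta^*$. A better approximation of the reward posterior therefore cannot remove this loss.

## IV. Joint TS for CB with Unobserved or Delayed True Contexts

Theorem III.2 shows that the rewards must take part in learning the channel. Sampling both parameters from their posterior is enough.

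> **Algorithm 1: Joint TS ($\pi^{\rm JTS}$).** For $t=1,\dots,T$:
> 1. Sample $\omega_t=(\theta_t,\gamma_t)$ from $P(\omega^*\mid\mathcal H_{t-1})$.
> 2. Observe $\hat c_t$ and play $a_t=\rho_{\omega_t}(\hat c_t)$.
> 3. Add the sample and all new observations to the history.

### A. Bayesian Regret Analysis

Define
$$i_t=I(\omega^*;\hat c_t,r_t\mid\mathcal H_{t-1},\omega_t),\qquad \varepsilon_t=Li_t+1/T.$$
The first lemma bounds the total information gain. The second is a finite-action information ratio bound in the style of Neu et al. (2022), adjusted because the context itself carries information about $\omega^*$.

**Lemma IV.1.** Under joint TS, $\sum_{t=2}^T\varepsilon_t\le CL^2$.

**Lemma IV.2.** Under joint TS, $\Delta_t\le C\sqrt{K\varepsilon_t}$.

For large action sets we partition the parameter space, a device also used by Dong and Van Roy (2018). Let
$$g(\gamma,\omega')=\mathbb E_{c,W}\big[\phi(\rho_{\omega'}(c+\gamma+\sigma_nW),c)\big],\qquad F(\omega,\omega')=\theta^\top g(\gamma,\omega').$$
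Thus $F(\omega,\omega')$ is the mean reward of the rule $\rho_{\omega'}$ when the truth is $\omega=(\theta,\gamma)$.

Call $G\subset\mathbb R^d$ a *$(D,\eta)$-cell* if there are bounded measurable functions $x_j(\gamma)\in\mathbb R$ and $X_j(\omega')\in\mathbb R^m$ such that
$$\Big\|g(\gamma,\omega')-\sum_{j=1}^Dx_j(\gamma)X_j(\omega')\Big\|_2\le\eta\quad\text{for all }\gamma\in G\text{ and all }\omega'.$$

**Lemma IV.3.** Suppose that $\mathcal H_{t-1}$ determines $J$ disjoint $(D,\eta)$-cells whose union contains $\gamma^*$ with probability at least $1-T^{-2}$. Then, under joint TS,
$$\Delta_t\le C\sqrt D\,\big(\sqrt{J\varepsilon_t}+\eta\big).$$

**Lemma IV.4.** Every ball of radius $\sigma_n/2$ is a $(D,1/T)$-cell with $D\le CL^d$. Every ball of radius $h\le\sigma_c$ is a $(1,2(h/\sigma_c)^s)$-cell.

Together, these lemmas match Theorem III.1.

**Theorem IV.1.** For every feature map satisfying Assumption II.2 with at most $K$ actions, $\mathcal R^T(\pi^{\rm JTS})\le CL^{d+2}\Phi$. Consequently, for all $T,S,K,\ell$ and $s$,
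$$\Phi/C\ \le\ \mathcal R^T_*\ \le\ CL^{d+2}\,\Phi.$$

### B. Consequences

*Unobserved true contexts.* For $s=0$ and $K=\ell=\infty$, evaluating (1) gives
$$\mathcal R^T_*=\begin{cases}\tilde\Theta\big(\sqrt T+\min\{T,(ST)^{1/4}\}\big),&d=1,\\[2pt] \tilde\Theta\big(\sqrt T+\min\{T,S^{d/(d+2)}\}\big),&d\ge2.\end{cases}$$
Here $\max_nN(n)\asymp S^{d/(d+2)}$. A guarantee of the form $\tilde O(S^a\sqrt T)$ is therefore possible exactly when $a\ge d/(2d+4)$. For reward-blind de-noising, Theorem III.2 at $T=S$ forces $a\ge1/2$.

*Delayed true contexts.* For $s=0$, $K=\infty$ and $d\ge2$, the rate is
$$\tilde\Theta\big(\sqrt T+\min\{T,\ell,S^{d/(d+2)}\}\big).$$
The upper bound uses only $c_1$, so it remains valid if no other true context is ever revealed.

*Continuous features.* Take $K=\ell=\infty$ and $S\ge T^{(d+2)/(d+2s)}$. The rate is then
$$\tilde\Theta\Big(T^{\,1-\frac{s(d+2)}{2(d+2s)}}\Big).$$
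Among these classes, $\tilde O(\sqrt T)$ regret is achievable uniformly over channels and action sets only for Lipschitz features.

## V. High-Dimensional Contexts

The constants above depend on $d$. We now locate the end of the linear-regret phase uniformly in the dimension. Define
$$T_*=\sqrt d\;S^{d/(d+2)}.$$

**Theorem V.1.** Let $s=0$ and $K=\ell=\infty$. The following hold with constants that may depend on $m,\lambda,\sigma$, but not on $d$, $S$ or $T$.

(a) If $T\le T_*\big/\big(C\sqrt{\min\{d,\log(2dS)\}}\big)$, then $\mathcal R^T_*\ge\sqrt\lambda\,T/6$.

(b) For each $\epsilon>0$ there is $C_\epsilon$ such that $\mathcal R^T_*\le\epsilon T$ whenever $T\ge C_\epsilon T_*$.

For fixed $d$, the two horizons agree up to constants. By comparison, the bound $\sqrt{dST}$ falls below $T$ only when $T>dS$. That is the number of noisy contexts needed to estimate $\gamma^*$ within Euclidean distance $\sigma_n$.

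Part (b) saves a factor $\sqrt d$ because a centered random error of variance $o(\sigma_n^2/\sqrt d)$ per coordinate is hidden by the channel noise. The same Gaussian effect underlies sample amplification (Axelrod et al., 2020). We combine it with dithered quantization (Schuchman, 1964) and a reward-driven search.

## VI. Final Remarks

The lower bounds are worst-case statements, and their feature maps depend on $S$ and $T$. They do not conflict with the $O(d\sqrt T)$ theorem of Jose and Moothedath (2024), which assumes features linear in the context and $\lambda\le d\sigma^2/T$. We have not optimized the dependence on $m$, $\lambda$ or $\sigma$. Joint TS requires exact samples from a possibly multimodal posterior, and we make no claim about its running time.

## Appendix A. Preliminaries

Write $B=\sqrt{\lambda m}$, so that $\mathbb E\|\theta^*\|^2=B^2$. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$. A ball of radius $R$ in $\mathbb R^d$ can be covered by at most $(1+2R/h)^d$ balls of radius $h$.

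**Lemma A.1 (Predictive variances).** Let $\kappa=\sigma_c^2/(\sigma_c^2+\sigma_n^2)$ and $\tau^2=\kappa\sigma_n^2$. Given $(\hat c_t,\gamma^*)$, the context $c_t$ is Gaussian with covariance $\tau^2I_d$. Given $\hat c_1,\dots,\hat c_t$, it is Gaussian with covariance $\tau_t^2I_d$, where
$$\tau_t^2\ge\tau^2\Big(1+\frac S{4t}\Big)\ge\frac{\sigma_c^2}{8t}.$$

*Proof.* Gaussian conditioning gives the first law, with mean $\mu_c+\kappa(\hat c_t-\gamma^*-\mu_c)$. Given the noisy contexts, each coordinate of $\gamma^*$ has variance
$$v_t=\big(\sigma_\gamma^{-2}+t/(\sigma_c^2+\sigma_n^2)\big)^{-1}\ge\sigma_c^2/(2t).$$
Hence $\tau_t^2=\tau^2+\kappa^2v_t$. Both inequalities follow from $\kappa\ge1/2$. ∎

**Lemma A.2 (Decoupling; cf. Russo and Van Roy, 2016).** Let $\omega,\omega'$ be i.i.d., and let $x,y$ be square-integrable maps into $\mathbb R^p$. Then
$$\mathbb E[x(\omega)^\top y(\omega)]\le\sqrt{p\,\mathbb E[(x(\omega)^\top y(\omega'))^2]}.$$

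*Proof.* Let $\Sigma=\mathbb E[xx^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $x$ lies in the range of $\Sigma$. By Cauchy–Schwarz, the left side is at most
$$\big(\mathbb E[x^\top\Sigma^+x]\;\mathbb E[y^\top\Sigma y]\big)^{1/2}.$$
The first expectation is the rank of $\Sigma$. The second equals $\mathbb E[(x(\omega)^\top y(\omega'))^2]$. ∎

**Lemma A.3 (Prediction error).** For any $\sigma$-field $\mathcal G$,
$$\mathbb E\big[(\mathbb E[r_t\mid\omega^*,\mathcal G]-\mathbb E[r_t\mid\mathcal G])^2\big]\le C\big(L\,I(\omega^*;r_t\mid\mathcal G)+1/T\big).$$

*Proof.* Let $\tilde r$ be $r_t$ clipped to $[-U,U]$. Since $|r_t|\le\|\theta^*\|+|\xi_t|$, Gaussian tails give $\mathbb E(r_t-\tilde r)^2\le C/T$ for some $U\le C\sqrt L$. With $\tilde r$ in place of $r_t$, Pinsker's inequality bounds the left side by $2U^2I(\omega^*;r_t\mid\mathcal G)$.

The operator $\mathbb E[\cdot\mid\omega^*,\mathcal G]-\mathbb E[\cdot\mid\mathcal G]$ is an orthogonal projection, so it does not increase the second moment of $r_t-\tilde r$. The triangle inequality finishes the proof. ∎

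## Appendix B. Proofs of the Lower Bounds

### A. Proof of Lemma III.1

The oracle takes $u=\operatorname{sign}(\theta_1^*)$. By (3) and independence, its mean reward in each round $t\le n$ is at least
$$\tfrac12\alpha\sqrt{2\lambda/\pi}\ge0.39\,\alpha\sqrt\lambda.$$
Let $E_t=\{b_{z_t}(c_t)>0\}$. By Cauchy–Schwarz, the agent's mean reward is at most $\alpha\sqrt{\lambda\mathbb P(E_t)}$. Since later rounds have nonnegative regret, it suffices to prove $\mathbb P(E_t)\le1/25$ for $t\le n$.

In case (b), condition (3) gives $\mathbb P(E_t)\le q$ directly.

In case (a), let $\mathbb P$ denote the joint law of $\omega^*$ and $(c_t,\hat c_t,a_t,r_t)_{t\le n}$. Let $\mathbb Q$ be their law when the same policy instead receives $r_t=\xi_t$. Under $\mathbb Q$, the actions depend only on noisy contexts and independent randomness. Thus $\mathbb Q(E_t)\le q$, and $(a_t,c_t)$ is independent of $\theta^*$. The chain rule gives
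$$D_{\rm KL}(\mathbb Q\|\mathbb P)=\frac1{2\sigma^2}\sum_{t=1}^n\mathbb E_{\mathbb Q}\big[(\phi(a_t,c_t)^\top\theta^*)^2\big]\le\frac{n\alpha^2\lambda q}{2\sigma^2}\le\frac1{1250}.$$
By Pinsker's inequality, $\mathbb P(E_t)\le q+1/50\le1/25$. ∎

### B. Proof of Lemma III.2

Set $P=\sigma_c/\sqrt n$ and $w=P/M$. The hypothesis says that $w\ge4\sqrt d\,\sigma_n$. Define
$$|x|_P=\min_{k\in\mathbb Z^d}\|x-Pk\|_\infty,\qquad \mathcal Z=\tfrac w2\{0,\dots,2M-1\}^d,\qquad b_z(c)=\Big(1-\frac{|c-z|_P}w\Big)_+.$$
We have
$$|b_z(c)-b_z(c')|\le\min\{1,\|c-c'\|/w\}\le(\|c-c'\|/w)^s.$$
This gives Assumption II.2 when $\alpha\le(w/\sigma_c)^s=(M\sqrt n)^{-s}$.

The oracle knows $\hat c_t-\gamma^*=c_t+\sigma_nW_t$. It can choose $z$ within periodic distance $w/4$ of this point. Then
$$\mathbb E\,b_z(c_t)\ge\frac34-\frac{\sigma_n\mathbb E\|W_t\|_\infty}w\ge\frac12,$$
which is the first condition in (3).

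For the second condition, any continuous unimodal density $f$ on $\mathbb R$ satisfies
$$\sum_{k\in\mathbb Z}f(x+kP)\le1/P+\max f.$$
Indeed, remove the largest term and bound each other term by the average of $f$ over the adjacent interval on the side of the removed point. These intervals are disjoint.

By Lemma A.1, the coordinates of $c_t$ are independent Gaussians given the noisy contexts. For $t\le n$, their densities are at most $2/(\sqrt\pi P)$. Each coordinate is therefore within periodic distance $w$ of the corresponding coordinate of $z$ with probability at most
$$\frac{2w}P\Big(1+\frac2{\sqrt\pi}\Big)\le\frac5M.$$
Multiplying over coordinates completes the proof. ∎

### C. Proof of Theorem III.1

*The term $\sqrt T$.* Take two actions with features $\pm\alpha e_1$, where $\alpha=\min\{1,\sigma/(2\sqrt{\lambda T})\}$. Each round yields one observation of $\alpha\theta_1^*$ with noise variance $\sigma^2$. The posterior mean of $\theta_1^*$ thus has second moment at most $T\alpha^2\lambda^2/\sigma^2\le\lambda/4$.

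The agent earns at most $\alpha\sqrt\lambda/2$ per round in expectation, while the oracle earns $\alpha\sqrt{2\lambda/\pi}$. Hence $\mathcal R^T_*\ge\sqrt T/C$.

*The term $\sqrt{nN(n)}$.* Fix $n\le\min\{T,\ell\}$. Put $N=N(n)$ and $M=\lfloor N^{1/d}/(4\sqrt d)\rfloor$. If $M<250$, then $N\le C$ and the previous bound suffices.

Otherwise, the three terms defining $N$ give, respectively,
$$2(2M)^d\le N\le K,\qquad 16dM^2n\le N^{2/d}n\le S,\qquad \sqrt{N/n}\le(N^{1/d}\sqrt n)^{-s}\le(M\sqrt n)^{-s}.$$
Lemma III.2 applies, with
$$q=(5/M)^d\le\min\{1/50,\ (40\sqrt d)^d/N\}.$$
Take $\alpha=\sqrt{N/n}/C$, with $C\ge1$ large enough that $n\alpha^2\lambda q\le\sigma^2/625$. Lemma III.1(a) gives regret at least $\sqrt{\lambda nN}/(6C)$. ∎

### D. Proof of Theorem III.2

If $S<10^6$, the claimed bound is a constant. Take two actions with features $\pm e_1$ when $\theta_t$ is computed from the data; the first round then costs $\sqrt{2\lambda/\pi}$. To cover $\theta_t$ depending on $\theta^*$ as well, we use the following construction for this range.

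Let $c^{(1)}$ denote the first coordinate of $c$. In (2), take $\alpha=10^{-3}$ and
$$b_z(c)=\tfrac12\big(1+\cos(c^{(1)}/\tau-z)\big),\qquad z\in\tfrac{2\pi}{500}\{0,\dots,499\}.$$
Since $\sigma_c/\tau=\sqrt{S+1}\le2000$, Assumption II.2 holds. For $X\sim\mathcal N(\mu,v)$ we have $\mathbb E\cos(X-z)=e^{-v/2}\cos(\mu-z)$. In round one, Lemma A.1 shows that the oracle attains a mean cosine of at least $e^{-1/2}\cos(\pi/500)>0.6$. A reward-blind policy chooses $z_1$ uniformly among the maximizers of $\mathbb E_{\nu_1}b_z$, so it attains at most $e^{-5/8}<0.54$. Thus $\Delta_1\ge1/C$.

Now let $S\ge10^6$. Take $M=250$, $n=\min\{T,\lfloor S/10^6\rfloor\}$ and $\alpha=(M\sqrt n)^{-s}$. Apply the one-dimensional case of Lemma III.2 to the first context coordinate, which is independent of the others. This uses $1000$ actions and gives $q=1/50$.

The policy maximizes $u\,\theta_{t,1}\,\mathbb E_{\nu_t}b_z$. The bumps cover the line, so $\max_z\mathbb E_{\nu_t}b_z>0$. Hence $z_t$ is uniform on the maximizers of $\mathbb E_{\nu_t}b_z$, whatever the value of $\theta_t$. Lemma III.1(b) gives regret at least $n^{1-s/2}/C$. ∎

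## Appendix C. Analysis of Joint TS

### A. Proof of Lemma IV.1

Let $\mathcal E$ consist of $\mathcal H_T$ together with all true contexts. By the chain rule,
$$\sum_{t=2}^Ti_t\le I(\omega^*;\mathcal E\mid\hat c_1).$$
Given $\hat c_1$, the parameters are independent Gaussians. The law of $\theta^*$ is its prior, and each coordinate of $\gamma^*$ has variance at most $\min\{\sigma_\gamma^2,2\sigma_c^2\}$.

Given $\mathcal E$, they are again independent Gaussians, since the agent's sampling kernels contribute no factor depending on $\omega^*$ to the likelihood. Their precision matrices are
$$\lambda^{-1}I_m+\sigma^{-2}\sum_t\phi(a_t,c_t)\phi(a_t,c_t)^\top\qquad\text{and}\qquad(\sigma_\gamma^{-2}+T\sigma_n^{-2})I_d.$$
Subtracting entropies gives
$$\sum_{t=2}^Ti_t\le\frac m2\log\Big(1+\frac{T\lambda}{\sigma^2}\Big)+\frac d2\log(1+2TS)\le CL.\qquad∎$$

### B. Proof of Lemma IV.2

Condition on $\mathcal F=(\mathcal H_{t-1},\hat c_t)$. Let $f(a)=\mathbb E[\phi(a,c_t)\mid\hat c_t,\gamma^*]^\top\theta^*$, and denote its conditional mean and variance by $\bar f(a)$ and $V_a$. Let $p^*$ and $p$ be the conditional laws of the oracle action and of $a_t$. Put
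$$b^2=\mathbb E[\|\theta^*\|^2\mid\mathcal F],\qquad H^2=\sum_a\big(\sqrt{p^*_a}-\sqrt{p_a}\big)^2.$$
Then $V_a\le b^2$, $|\bar f(a)|\le b$ and $\sum_a|p_a^*-p_a|\le2H$.

The sample $\omega_t$ is independent of $\omega^*$ given $\mathcal F$. By Cauchy–Schwarz, the conditional regret is at most
$$\sum_a\sqrt{p_a^*V_a}+\sum_a(p_a^*-p_a)\bar f(a)\le\sqrt{K\sum_ap_aV_a}+(\sqrt K+2)\,bH.$$
Lemma A.3 with $\mathcal G=(\mathcal F,\omega_t)$ gives $\mathbb E\sum_ap_aV_a\le C\varepsilon_t$.

The laws $p^*$ and $p$ are the images of $P(\omega^*\mid\mathcal F)$ and $P(\omega^*\mid\mathcal H_{t-1})$ under $\omega\mapsto\rho_\omega(\hat c_t)$. Since $H^2\le D_{\rm KL}(p^*\|p)$, data processing gives
$$\mathbb EH^2\le I(\omega^*;\hat c_t\mid\mathcal H_{t-1})\le i_t.$$
Taking expectations and using $\mathbb E[bH]\le B\sqrt{i_t}$ proves the lemma. ∎

### C. Proof of Lemma IV.3

Given $\mathcal H_{t-1}$, the parameters $\omega^*$ and $\omega_t$ are independent with a common law $\mu$. Define
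$$\bar F(\omega')=\int F(\omega,\omega')\,\mu(d\omega),\qquad \tilde F(\omega,\omega')=F(\omega,\omega')-\bar F(\omega').$$
The agent's expected reward is $\mathbb E\bar F(\omega_t)=\mathbb E\bar F(\omega^*)$, so $\Delta_t=\mathbb E\tilde F(\omega^*,\omega^*)$. Lemma A.3 with $\mathcal G=(\mathcal H_{t-1},\omega_t)$ gives
$$\mathbb E[\tilde F(\omega^*,\omega_t)^2]\le C\varepsilon_t.\tag{4}$$

Let $p_j$ be the posterior probability of cell $j$. When $p_j>0$, let $\mu_j$ be $\mu$ conditioned on that cell. For $\omega$ in the cell, $\tilde F(\omega,\omega')$ is within $\eta\|\theta\|$ of an inner product $x(\omega)^\top y(\omega')$ in dimension $p=mD+1$. The extra coordinate represents $\bar F$. Lemma A.2 and the triangle inequality yield
$$\int\tilde F(\omega,\omega)\,\mu_j(d\omega)\le\sqrt p\,\|\tilde F\|_{L^2(\mu_j\otimes\mu_j)}+2\sqrt p\,\eta\,\|\theta\|_{L^2(\mu_j)}.$$
The cells are disjoint, so
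$$\sum_jp_j^2\|\tilde F\|^2_{L^2(\mu_j\otimes\mu_j)}\le\|\tilde F\|^2_{L^2(\mu\otimes\mu)}.$$
Multiply the bound for cell $j$ by $p_j$ and sum. By Cauchy–Schwarz, the cells contribute at most
$$\sqrt{pJ}\,\|\tilde F\|_{L^2(\mu\otimes\mu)}+2\sqrt p\,\eta\,\|\theta\|_{L^2(\mu)}.$$
By (4), the expectation of this quantity is at most $C\sqrt{pJ\varepsilon_t}+2\sqrt p\,\eta B$.

Finally, $\mathbb E[\tilde F(\omega^*,\omega^*)^2]\le4B^2$. The event that $\gamma^*$ lies in no cell therefore contributes at most $2B/T\le C\sqrt{\varepsilon_t}$. ∎

### D. Proof of Lemma IV.4

Let $\gamma_0$ be the center of the ball. For the first claim, write $\gamma=\gamma_0+\sigma_nv$ with $\|v\|\le1/2$. Shifting the Gaussian noise gives
$$g(\gamma,\omega')=\mathbb E\big[\phi(\rho_{\omega'}(c+\gamma_0+\sigma_nW),c)\,e^{v^\top W-\|v\|^2/2}\big].$$
The exponential has the orthogonal Hermite expansion
$$\sum_{\mathbf j\in\mathbb N_0^d}\frac{v^{\mathbf j}\,\mathrm{He}_{\mathbf j}(W)}{\mathbf j!},\qquad \mathbb E[\mathrm{He}_{\mathbf j}(W)^2]=\mathbf j!.$$
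Truncate it at total degree $k=\lceil\log_2T\rceil$. The remainder has second moment
$$\sum_{j>k}\|v\|^{2j}/j!\le4^{-k}\le T^{-2}.$$
Since $\|\phi\|\le1$, the error in $g$ is at most $1/T$. There are $\binom{d+k}d\le CL^d$ retained terms, and each is a monomial in $v$ times a bounded function of $\omega'$.

The second claim is immediate for $s=0$. For $s>0$, put $\delta=\gamma-\gamma_0$ and $c'=c+\delta$. Then
$$g(\gamma,\omega')=\mathbb E\big[\phi(\rho_{\omega'}(c'+\gamma_0+\sigma_nW),c'-\delta)\big].$$
Replacing the last argument by $c'$ changes this by at most $(h/\sigma_c)^s$. Replacing the law of $c'$ by that of $c$ then changes it by at most $2\,\mathrm{TV}(c',c)\le h/\sigma_c$. The result is $g(\gamma_0,\omega')$. ∎

### E. Proof of Theorem IV.1

Round one costs at most $2B$. Divide the other rounds into at most $CL$ blocks $n<t\le\min\{2n,T\}$, where $n<T$ is a power of two. Let $R_n$ be the regret in one block.

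If the same $J$ cells satisfy the hypothesis of Lemma IV.3 throughout the block, Lemma IV.1 and Cauchy–Schwarz give
$$R_n\le C\sqrt D\,\big(L\sqrt{Jn}+n\eta\big).\tag{5}$$
Subsets of cells are cells, so any cover can be made disjoint.

*Blocks with $n\ge\ell$.* The agent knows $c_1$. With probability at least $1-T^{-2}$, the bias is within $C\sigma_n\sqrt L$ of $\hat c_1-c_1$. Cover this ball by $CL^{d/2}$ balls of radius $\sigma_n/2$. Lemma IV.4 and (5) give $R_n\le CL^{d+1}\sqrt n$.

*Blocks with $n<\ell$.* With the same probability, the bias is within $C\sigma_c\sqrt{L/n}$ of $n^{-1}\sum_{i\le n}\hat c_i-\mu_c$. We obtain three bounds.

1. Lemmas IV.1 and IV.2 give $R_n\le CL\sqrt{Kn}$.

2. A cover of radius $\sigma_n/2$ has $J\le CL^{d/2}(1+(S/n)^{d/2})$. Hence
$$R_n\le CL^{d+1}\sqrt{n\big(1+(S/n)^{d/2}\big)}.$$

3. Let $\beta=(d+2)/(2d+4s)\ge1/2$. A cover of radius $\sigma_cn^{-\beta}$ has $D=1$, $\eta=2n^{-s\beta}$ and $J\le CL^{d/2}n^{d(\beta-1/2)}$. Since
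$$d(\beta-\tfrac12)=1-2s\beta=\frac{d(1-s)}{d+2s},$$
inequality (5) gives $R_n\le CL^{d+1}\sqrt{n\cdot n^{d(1-s)/(d+2s)}}$.

The smallest of these bounds is at most $CL^{d+1}\sqrt{n(1+N(n))}\le CL^{d+1}\Phi$. Summing over the blocks proves the theorem. ∎

## Appendix D. Proof of Theorem V.1

### A. Lower Bound

In (2), take $\alpha=1$ and
$$b_z(c)=\mathbf 1\{\|c-z\|^2\le\tau^2(d+2\sqrt d)\}.$$
A ball centered at the oracle's predictive mean contains $c_t$ with probability $\mathbb P(\chi_d^2\le d+2\sqrt d)\ge2/3$, by Cantelli's inequality. This probability is continuous in the offset of the center, and the predictive mean has the same Gaussian law in every round. A sufficiently fine finite net $\mathcal Z$ of a sufficiently large ball therefore satisfies the first condition in (3).

Put $v=S/(4T)$ and $x=(1+2/\sqrt d)/(1+v)$. Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. By Lemma A.1, the second condition in (3) holds for $n=T$ with $q=\mathbb P(\chi_d^2\le xd)$. For $x\le1$, Chernoff's bound gives
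$$q\le(xe^{1-x})^{d/2}\le\min\big\{(ex)^{d/2},\ e^{-d(1-x)^2/4}\big\}.\tag{6}$$

By Lemma III.1(a), it suffices to show that $Tq\le q_0:=\min\{1/50,\sigma^2/(625\lambda)\}$. Let $\Lambda=\log(2dS)$, and fix $A\ge8$ with $2^{1-A^2/64}\le q_0$.

*Case $d\le A^2\Lambda$.* The hypothesis gives $T\le(A/C)S^{d/(d+2)}$, and we have $x\le12T/S$. For large $C$, inequality (6) gives
$$Tq\le T(12eT/S)^{d/2}\le\frac AC\Big(\frac{12eA}C\Big)^{d/2}\le q_0.$$

*Case $d>A^2\Lambda$.* Now $T\le S\sqrt{d/\Lambda}/C$. If $C\ge4A$, then $T\le dS$ and
$$v\ge v_0:=A\sqrt{\Lambda/d}\in[4/\sqrt d,\,1].$$
Replacing $v$ by $v_0$ only increases $q$, and it gives $1-x\ge v_0/4$. By (6),
$$Tq\le Te^{-A^2\Lambda/64}\le(2dS)^{1-A^2/64}\le q_0.\qquad∎$$

### B. Upper Bound

Fix $\epsilon\in(0,1)$. Set $h^2=\epsilon/\sqrt d$ and $n=\lceil137\epsilon^{-2}T_*\rceil$. Play arbitrarily for $n$ rounds and form $\hat\gamma=n^{-1}\sum_{t\le n}\hat c_t-\mu_c$. Independently of $\omega^*$,
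$$\hat\gamma-\gamma^*\sim\mathcal N(0,\sigma_n^2vI_d),\qquad v=(S+1)/n\le2S/n.$$

*Step 1: a short list of biases.* We construct an observable list $\mathcal L$ of at most $T_*$ points. For the analysis, we also construct a random point $\gamma'=\gamma^*-\sigma_nY$, with $Y$ independent of $\omega^*$, such that
$$\mathbb P(\gamma'\notin\mathcal L\mid\omega^*)\le\epsilon,\qquad \mathrm{TV}(W+Y,W)\le\epsilon.\tag{7}$$
Here $W$ is an independent standard Gaussian vector.

If $v\le h^2$, take $\mathcal L=\{\hat\gamma\}$ and $\gamma'=\hat\gamma$. Then
$$D_{\rm KL}(W+Y\,\|\,W)=\tfrac d2\big(v-\log(1+v)\big)\le dv^2/4\le\epsilon^2/4,$$
which proves (7).

If $v>h^2$, draw a uniformly random translate of the lattice $\sigma_nh\mathbb Z^d$, and put $R=\sqrt{dv/\epsilon}$. Let $\mathcal L$ consist of the lattice points within $\sigma_n(R+h\sqrt d/2)$ of $\hat\gamma$. Their lattice cubes lie in a ball of radius $2\sigma_nR$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
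$$|\mathcal L|\le\Big(\frac{8\pi e\,v}{\epsilon h^2}\Big)^{d/2}\le\Big(\frac{137\sqrt d\,S}{\epsilon^2n}\Big)^{d/2}\le S^{d/(d+2)}\le T_*.$$

Let $\gamma'$ be the lattice point nearest to $\gamma^*$. It belongs to $\mathcal L$ whenever $\|\hat\gamma-\gamma^*\|\le\sigma_nR$. By Markov's inequality, this has probability at least $1-\epsilon$.

The random translation makes $Y$ uniform on $[-h/2,h/2]^d$. Let $Y'$ be an independent copy. Squaring the likelihood ratio $\mathbb E_Ye^{Y^\top W-\|Y\|^2/2}$, as in Ingster and Suslina (2003), gives
$$\chi^2(W+Y\,\|\,W)=\mathbb Ee^{Y^\top Y'}-1\le e^{dh^4/32}-1\le\epsilon^2.$$
The first inequality is Hoeffding's lemma for the independent centered variables $Y_iY_i'\in[-h^2/4,h^2/4]$. This proves (7) in the second case.

*Step 2: the list contains a good rule.* Let $\mathcal U$ be an $\epsilon$-net of the unit sphere of $\mathbb R^m$, with $|\mathcal U|\le(3/\epsilon)^m$. Let $\theta'\in\mathcal U$ be nearest to $\theta^*/\|\theta^*\|$. The rule $\rho_{(\theta',\gamma^*)}$ is optimal for $\theta'$, and $\|g\|\le1$. Therefore
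$$F(\omega^*,(\theta',\gamma^*))\ge F(\omega^*,\omega^*)-2\epsilon\|\theta^*\|.$$
Oracle rules satisfy $\rho_{(\theta,\gamma)}(y)=\rho_{(\theta,0)}(y-\gamma)$. It follows that
$$F(\omega^*,(\theta',\gamma'))=\theta^{*\top}\mathbb E_{c,W}\big[\phi(\rho_{(\theta',0)}(c+\sigma_n(W+Y)),c)\big].$$
By (7), the average of this expression over $Y$ is within $2\epsilon\|\theta^*\|$ of $F(\omega^*,(\theta',\gamma^*))$. The event $\gamma'\notin\mathcal L$ costs at most another $2\epsilon\|\theta^*\|$ in expectation. Hence
$$\mathbb E\Big[F(\omega^*,\omega^*)-\max_{\omega'\in\mathcal U\times\mathcal L}F(\omega^*,\omega')\Big]\le6\epsilon B.$$

*Step 3: searching the list.* Treat the rules indexed by $\mathcal U\times\mathcal L$ as bandit arms, each selected before the current noisy context is read. Given $\omega^*$ and $\mathcal L$, each pull returns an independent sub-Gaussian reward with variance proxy $\|\theta^*\|^2+\sigma^2$.

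On $k$ arms with $1$-sub-Gaussian rewards, the MOSS policy has regret at most $39\sqrt{kT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Run it for the remaining rounds, with rewards divided by $\sqrt{B^2/\epsilon^2+\sigma^2}$. Its guarantee applies when $\|\theta^*\|\le B/\epsilon$. The complementary event contributes at most
$$2T\,\mathbb E\big[\|\theta^*\|\,\mathbf 1\{\|\theta^*\|>B/\epsilon\}\big]\le2\epsilon BT.$$
The total regret is therefore at most
$$2Bn+8\epsilon BT+C'_\epsilon\big(\sqrt{T_*T}+T_*\big),$$
where $C'_\epsilon$ does not depend on $d$, $S$ or $T$. This is at most $9\epsilon BT$ once $T\ge C_\epsilon T_*$. Rescaling $\epsilon$ completes the proof. ∎
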